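\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{defi}{Definition}[section]
\newcommand{\Ds}{\mathcal{D}}
\newcommand{\Ks}{\mathcal{K}}
\newcommand{\Vs}{\mathcal{V}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\drm}{\mathrm{d}}
\newcommand{\irm}{\mathrm{i}}
\newcommand{\Normal}{\mathcal{N}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{Exact PAC Off-Policy Prediction without Rejection Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study prediction intervals for the reward of a target policy in a contextual bandit, calibrated on data logged by a known behavior policy. Rejection sampling makes the distribution of the training-conditional coverage known exactly, but it keeps only a fraction $1/B$ of the data, where $B$ is the largest importance weight. Weighted methods use all the data, but their coverage distribution depends on the unknown environment. We construct a weighted method whose coverage has one explicit distribution in every environment with continuous scores, at every sample size. Its over-coverage attains the asymptotic minimax bound for all PAC calibration rules, including the constant. We also determine the sample complexity of exact calibration for every pair of policies. Placing the miscoverage in $(\epsilon-\Delta,\epsilon]$ with error probability $\delta$ on each side takes $\Theta((\sigma^2/\Delta^2+B/\Delta)\log(1/\delta))$ observations, where $\sigma^2$ is explicit and is bounded by the second moment of the weights. Rejection sampling needs order $B\epsilon\log(1/\delta)/\Delta^2$. The main tool is an exact invariance principle: a sum of $n$ bounded i.i.d.\ variables can be perturbed by $O(n^{1/3})$ so that its distribution depends only on their mean and variance.
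\end{abstract}

\section{Introduction}\label{sec1}

A new treatment rule or recommendation policy usually has to be assessed before it is used, from records produced by an older policy. When individual outcomes matter, the expected reward is not enough, and one asks for a prediction interval (PI) for the reward itself. Conformal prediction supplies such intervals for contextual bandits \citep{taufiq2022,zhang2023}.

An interval is calibrated once and then used many times. The relevant quantity is therefore its coverage conditional on the calibration data, which is a random variable. Without a policy shift, this variable has a known Beta distribution, whatever the continuous distribution of the data \citep{wilks1941,vovk2013}. This one fact gives probably approximately correct (PAC) guarantees, control of over-coverage, and exact sample size calculations.

\citet{wan2025} carry these benefits to the off-policy setting. Their algorithm, PACOPP, uses rejection sampling (RS) to turn the logged data into an on-policy sample, and they bound its coverage from both sides. If the importance weights are at most $B$, only about $n/B$ of $n$ observations survive, even when large weights are very rare. They leave better data utilization as an open problem. Importance weighting keeps all the observations, and PAC inequalities for it are now available \citep{almeida2025,pournaderi2026a}. However, the distribution of its coverage depends on how the unknown rewards are related to the weights.

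We show that the exact distribution can be kept without discarding the data, and we find the best precision with which this can be done. Our contributions are the following.

(i) Methodologically, we give an algorithm, Exact Off-Policy Prediction (EXOPP), for arbitrary context and action spaces. The distribution of its miscoverage is given by an explicit polynomial that does not depend on the environment. In particular, its confidence level equals $1-\delta$ at every sample size (Theorem~\ref{thm-exact}). It rests on an exact version of the invariance principle behind the central limit theorem (Theorem~\ref{thm-inv}).

(ii) Theoretically, we identify the asymptotic minimax over-coverage of PAC calibration and show that EXOPP attains it (Theorem~\ref{thm-asym}). Its asymptotic variance is strictly smaller than that of RS except in one extreme case, and the gain can be arbitrarily large. We also find the sample complexity of exact calibration up to absolute constants, for all pairs of policies (Theorem~\ref{thm-sc}). For a coverage tolerance $\Delta$, the largest weight costs $B/\Delta$ observations, where RS pays $B/\Delta^2$.

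Section~\ref{sec2} sets up the problem. Section~\ref{sec3} contains the algorithm and the results, whose proofs are in the Appendix. Section~\ref{sec4} works out three examples, Section~\ref{sec5} discusses earlier work, and Section~\ref{sec6} concludes.

\section{Problem Formulation}\label{sec2}

An \emph{environment} consists of a context distribution $P_S$ and a reward kernel $P_R$. Both are unknown and arbitrary. The calibration data $\Ds=\{(S_i,A_i,R_i)\}_{i=1}^n$ are i.i.d., with $S_i\sim P_S$, $A_i\sim\pi_b(\cdot\mid S_i)$ and $R_i\sim P_R(\cdot\mid S_i,A_i)$. An independent test point $(S_{n+1},A_{n+1},R_{n+1})$ is generated in the same way under the target policy $\pi_e$.

Both policies are known, and $\pi_e(\cdot\mid s)$ has density $w(s,\cdot)$ with respect to $\pi_b(\cdot\mid s)$. Write $W=w(S,A)$. Let $\Eb_s$ and $\Var_s$ refer to $S=s$ and $A\sim\pi_b(\cdot\mid s)$, so that $\Eb_sW=1$. Put
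\[
B=\sup_s\ \esssup_{a\sim\pi_b(\cdot\mid s)}w(s,a),\qquad V=\sup_s\Eb_sW^2 .
\]
Then $1\le V\le B$. We assume $B<\infty$ except in Proposition~\ref{pro-band}, which shows that this assumption is necessary.

As in \citet{romano2019} and \citet{wan2025}, functions $\hat q_{\rm lo}\le\hat q_{\rm up}$ are fitted on separate data and treated as fixed. The candidate intervals and the scores are
\[
\hat C_t(s)=[\hat q_{\rm lo}(s)-t,\ \hat q_{\rm up}(s)+t],\qquad
\tau_i=\max\{\hat q_{\rm lo}(S_i)-R_i,\ R_i-\hat q_{\rm up}(S_i)\}.
\]
Our upper bounds hold for any other fixed score as well. The miscoverage of $\hat C_t$ is
\[
L(t)=\Pb(\tau_{n+1}>t)=\Eb[W_1\ind\{\tau_1>t\}],\qquad t\in[-\infty,\infty].
\]
We call an environment \emph{continuous} if $L$ is continuous. A \emph{calibration rule} is a possibly randomized map from $\Ds$ to a threshold $\tilde\tau\in[-\infty,\infty]$. Its training-conditional miscoverage is $L(\tilde\tau)$. Throughout, $0<\epsilon\le1/2$ and $0<\delta<1$.

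\begin{defi}
A calibration rule is \emph{$(\epsilon,\delta)$-PAC} if $\Pb[L(\tilde\tau)>\epsilon]\le\delta$ in every continuous environment. It is \emph{pivotal} if $L(\tilde\tau)$ has the same distribution in every continuous environment.
\end{defi}

RS followed by the choice of an order statistic is pivotal. The number of accepted points is $\Bin(n,1/B)$, and given this number Wilks' Beta distribution applies.

We measure data utilization by a two-sided criterion like the one in Theorem~3 of \citet{wan2025}. For $0<\Delta<\epsilon$, let $n^*(\epsilon,\Delta,\delta)$ be the least $n$ for which some pivotal rule satisfies
\begin{equation}\label{eq-two}
\Pb[L(\tilde\tau)>\epsilon]\le\delta\qquad\text{and}\qquad\Pb[L(\tilde\tau)\le\epsilon-\Delta]\le\delta .
\end{equation}

\section{The EXOPP Algorithm}\label{sec3}

We first describe the procedure that replaces RS. We then give the algorithm, state its optimality, and list some extensions.

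\subsection{Smoothing Procedure}

The characteristic function of a point $z$ is $1+\irm\omega z-\omega^2z^2/2+\cdots$. If the higher-order terms could be dropped, the distribution of a sum would depend on two moments only. The truncated series is not a characteristic function. We show that, after a small change in its last term, it agrees with one on an interval of frequencies. Adding noise whose characteristic function vanishes outside that interval then removes all other frequencies.

Write $\hat f(\omega)=\int e^{\irm\omega y}f(y)\,\drm y$, and define the probability densities
\[
\rho(y)\propto(1+y^2)^{-4},\quad K_0(y)\propto\Big(\frac{\sin(y/4)}{y}\Big)^4,\quad K_1(y)\propto(1+y^2)^{-2},\quad K=K_0*K_1 .
\]
The density $K$ has mean zero and variance $12+1=13$, and $\hat K$ vanishes outside $[-1,1]$. Fix a real even Schwartz function $k$ with $\hat k=1$ on $[-1,1]$. It enters only through the finite absolute constants
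\[
a_0=\sup_{y\in\Rb,\,|z|\le1}\frac{|k'(y+z)|\vee|k'''(y+z)|}{\rho(y)},\qquad C_0=2\max\{a_0,1+a_1\},
\]
where $a_1=4\int|y|(1+y^2)^2\rho(y)\,\drm y$. Given a bound $M>0$ and a scale $h\ge C_0M$, put
\[
\Ks=\{(z,u):z^2\le u\le M^2\},\qquad
\psi(\omega)=\frac{\omega^2}2+\frac{2a_0M}{h^3}\big(1-\hat\rho(h\omega)\big).
\]
Since $\rho$ is symmetric with variance $1/5$,
\begin{equation}\label{eq-psi}
\frac{\omega^2}{2}\le\psi(\omega)\le\Big(1+\frac{C_0M}h\Big)\frac{\omega^2}2 .
\end{equation}

\begin{thm}[Exact invariance principle]\label{thm-inv}
Let $h\ge C_0M$ and $(z_1,u_1),\dots,(z_n,u_n)\in\Ks$.

{\rm(a)} The function
\begin{equation}\label{eq-chf}
\chi(\omega)=\hat K(h\omega)\prod_{i=1}^n\big(1+\irm\omega z_i-u_i\psi(\omega)\big)
\end{equation}
is the characteristic function of a continuous distribution $\Gamma[(z_i,u_i)_{i\le n}]$. Its mean is $\sum_iz_i$, and its variance is at most $\sum_i(u_i-z_i^2)+(C_0M/h)\sum_iu_i+13h^2$.

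{\rm(b)} This distribution increases stochastically when one pair $(z,u)$ is replaced by a pair $(z',u')\in\Ks$ with $|u'-u|\le2M(z'-z)$.

{\rm(c)} Let $(Z_i,U_i)\in\Ks$ be random pairs, each with the same constant conditional mean $(\alpha,\beta)$ given the earlier pairs. Then a draw $\Sigma$ from $\Gamma[(Z_i,U_i)_{i\le n}]$ has unconditional distribution $\Gamma[(\alpha,\beta)_{i\le n}]$.
\end{thm}

For example, let the $Z_i$ be i.i.d.\ in $[-M,M]$, and take $U_i=Z_i^2$ and $h=C_0Mn^{1/3}$. Then
\[
\Eb\Big(\Sigma-\sum_{i=1}^nZ_i\Big)^2\le(1+13C_0^2)M^2n^{2/3},
\]
and the distribution of $\Sigma$ depends only on $\Eb Z_1$ and $\Eb Z_1^2$. The perturbation is negligible on the scale $\sqrt n$, yet it removes the effect of skewness, lattice structure and every other feature of the summands, with no remainder.

\subsection{EXOPP and Its Coverage Distribution}

To apply Theorem~\ref{thm-inv}, we need an unbiased estimate $Z$ of $L(t)$ and an upper bound $U\ge Z^2$ whose mean also depends only on $L(t)$. The algorithm has three steps.

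{\bf (1) Raise the small weights.} For $b\in[1,B]$ and each context $s$, let $\kappa_s$ be the largest $\kappa\in[0,B]$ with $\Eb_s\max(W,\kappa)=b$. It exists by continuity. Define
\[
c(s,a)=\frac{\max\{w(s,a),\kappa_s\}-b}2,\qquad v_s(b)=\Eb_s\,c(s,A)^2,\qquad v(b)=\sup_sv_s(b),
\]
so that $\Eb_s\,c(s,A)=0$. Choose $b$ to attain
\begin{equation}\label{eq-sigma}
\sigma^2=\min_{1\le b\le B}\big\{\epsilon(b-\epsilon)+v(b)\big\},
\end{equation}
and write $v_s$ and $v$ for the values at this $b$. This step uses the policies but no data.

{\bf (2) Form the pairs.} With $Y_i(t)=\ind\{\tau_i>t\}$ and $c_i=c(S_i,A_i)$, let
\begin{equation}\label{eq-ZU}
Z_i(t)=W_iY_i(t)-c_i,\qquad U_i(t)=bW_iY_i(t)+c_i^2+v-v_{S_i}.
\end{equation}
These pairs lie in $\Ks$ with $M=2B$, and their mean is $(L(t),\,bL(t)+v)$.

{\bf (3) Draw the threshold.} Fix $h\ge2C_0B$. For a critical value $x\in\Rb$, define
\[
g(\ell)=\Gamma[(\ell,b\ell+v)_{i\le n}]\big((-\infty,x]\big),\qquad
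H(t)=\Gamma[(Z_i(t),U_i(t))_{i\le n}]\big((-\infty,x]\big).
\]
Choose $x$ so that $g(\epsilon)=\delta$. Draw $\eta$ uniformly from $(0,1)$, and output $\hat C_{\tilde\tau}(S_{n+1})$ with
\[
\tilde\tau=\inf\{t\in\Rb:H(t)\ge\eta\}.
\]

Each value of $g$ or $H$ is a one-dimensional integral. By Fourier inversion it equals
\[
\frac12-\frac1\pi\int_0^{1/h}\frac{\operatorname{Im}\{e^{-\irm\omega x}\chi(\omega)\}}{\omega}\,\drm\omega ,
\]
with $\chi$ as in \eqref{eq-chf}. Hence $g$ is a polynomial of degree at most $n$, known before any data are seen. The function $H$ is nondecreasing and changes only at the scores, so $\tilde\tau$ can be found by bisection.

\begin{thm}\label{thm-exact}
For every $n\ge1$ and every continuous environment, the output of EXOPP satisfies
\[
\Pb[L(\tilde\tau)>\ell]=g(\ell),\qquad0\le\ell<1 .
\]
Thus EXOPP is pivotal and $\Pb[L(\tilde\tau)\le\epsilon]=1-\delta$. In any other environment, $\Pb[L(\tilde\tau)>\ell]\le g(\ell)$, so the PAC guarantee still holds.
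\end{thm}

For PACOPP, \citet{wan2025} bound the probabilities of $\{L(\tilde\tau)\le\epsilon\}$ and $\{\epsilon-\Delta<L(\tilde\tau)\le\epsilon\}$ with remainders of order $B/\sqrt n$. For EXOPP these probabilities equal $1-\delta$ and $g(\epsilon-\Delta)-\delta$.

\subsection{Optimal Data Utilization}

We first interpret $\sigma^2$. For a function $\mu(s,a)\in[0,1]$, to be read as a conditional miscoverage probability, put
\[
m(s)=\Eb_s[W\mu],\qquad\Vs(P_S,\mu)=\Eb[W^2\mu(1-\mu)]+\Var m(S).
\]
This is the variance of the doubly robust estimator of $\Eb[W\mu]$ that uses the true regression function \citep{dudik2011}.

\begin{pro}\label{pro-dual}
The minimum in \eqref{eq-sigma} is attained, and $\sigma^2=\sup\{\Vs(P_S,\mu):\Eb[W\mu]=\epsilon\}$. Moreover,
\begin{equation}\label{eq-compare}
V\epsilon(1-\epsilon)\le\sigma^2\le\min\Big\{\epsilon(1-\epsilon)+\frac{V-1}4,\ \ B\epsilon(1-\epsilon)-\epsilon^2(B-V)\Big\}.
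\end{equation}
\end{pro}

In the next theorem the policies, $\epsilon$ and $\delta$ are fixed. Let $\Phi$ be the standard normal distribution function, and let $\zeta_\delta=\Phi^{-1}(1-\delta)$.

\begin{thm}\label{thm-asym}
{\rm(a)} If $h\to\infty$ and $h=o(\sqrt n)$, then in every continuous environment the output of EXOPP satisfies
\[
\sqrt n\,\big(\epsilon-L(\tilde\tau)\big)\ \Rightarrow\ \Normal(\zeta_\delta\sigma,\ \sigma^2).
\]

{\rm(b)} For every sequence of $(\epsilon,\delta)$-PAC rules $\tilde\tau_n$, pivotal or not, and every $y>0$,
\[
\liminf_{n\to\infty}\ \sup\ \Pb\big[\sqrt n\,(\epsilon-L(\tilde\tau_n))\ge y\big]\ \ge\ 1-\Phi(y/\sigma-\zeta_\delta),
\]
where the supremum is over continuous environments. For pivotal rules, the bound therefore holds in each continuous environment.
\end{thm}

So, to first order, no PAC rule has smaller worst-case over-coverage than EXOPP, and no pivotal PAC rule has smaller over-coverage in any continuous environment. For RS, the normal approximation to the Beta distribution gives the limit in (a) with $B\epsilon(1-\epsilon)$ in place of $\sigma^2$. By \eqref{eq-compare}, RS is asymptotically optimal if and only if $V=B$. This is the case where, in some contexts, $W$ is concentrated on $\{0,B\}$ or comes arbitrarily close to being so.

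The bound $\sigma^2\le V/4$ from \eqref{eq-compare} does not involve $B$. In finite samples, $B$ enters EXOPP through the frequency cutoff $1/h$. The next result shows that every pivotal rule obeys a cutoff of the same order.

\begin{pro}\label{pro-band}
Allow $B\le\infty$. Let $G$ be the distribution function of $L(\tilde\tau)$ for any pivotal rule. On $(0,1)$, $G$ is a polynomial of degree at most $n$, and
\[
|G^{(j)}(\ell)|\le(2n/B)^j\qquad\text{for all }j\ge1 .
\]
In particular, if $B=\infty$, then $L(\tilde\tau)\in\{0,1\}$ almost surely.
\end{pro}

The variance $\sigma^2$ and this cutoff are the only two obstacles to exact calibration.

\begin{thm}\label{thm-sc}
There is an absolute constant $C$ such that, for every pair of policies with $B<\infty$, all $0<\Delta<\epsilon\le1/2$ and all $0<\delta\le1/4$,
\[
\frac1C\Big(\frac{\sigma^2}{\Delta^2}+\frac B\Delta\Big)\log\frac1\delta\ \le\ n^*(\epsilon,\Delta,\delta)\ \le\ C\Big(\frac{\sigma^2}{\Delta^2}+\frac B\Delta\Big)\log\frac1\delta .
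\]
The upper bound is attained by a median of EXOPP thresholds computed on disjoint subsamples, for which $\Pb[L(\tilde\tau)>\epsilon]=\delta$ exactly.
\end{thm}

By comparison, any pivotal rule that uses only the scores accepted by RS needs at least a constant times $B\epsilon\log(1/\delta)/\Delta^2$ observations. Indeed, its input has the same distribution as for a pair of policies with $W\in\{0,B\}$. For such a pair $\sigma^2=B\epsilon(1-\epsilon)$, and Theorem~\ref{thm-sc} applies. When the term $B/\Delta$ dominates, the gain is quadratic. For fixed $\epsilon$ and $\delta$, data from which RS would keep $N$ points and reach precision $N^{-1/2}$ then support exact calibration to precision of order $N^{-1}$.

\subsection{Extensions}

The construction needs only bounded pairs with the right conditional means. This gives three further uses.

{\bf Adaptive logging.} The behavior policy for observation $i$ may depend on the earlier observations. Fix $B$, $b$ and $v$ in advance, and suppose that every policy used is known and has $w\le B$ and $v_s(b)\le v$. Computing \eqref{eq-ZU} from the current policy preserves the conditional means. Theorem~\ref{thm-exact} then holds unchanged, by Theorem~\ref{thm-inv}(c).

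{\bf Policy values.} For rewards in $[0,1]$, put $R_i$ in place of $Y_i(t)$ in \eqref{eq-ZU}. The inequality $Z_i^2\le U_i$ persists by convexity. The distribution of $\Sigma$ then depends on the environment only through the value of $\pi_e$. This gives tests for the value whose size and whole power function are known exactly.

{\bf Sequential decisions.} Consider episodes of length $T$ whose one-step weights $w_j$ satisfy $w_j\le B$ and $V_j(s):=\Eb_sw_j^2\le V\le B$. Let $W_{(j)}=w_1\cdots w_j$, with $W_{(0)}=1$ and $W=W_{(T)}$. Let $S_{(j)}$ be the state at step $j$, and put
\[
D=\sum_{j=1}^TV^{T-j}W_{(j-1)}^2\big(V-V_j(S_{(j)})\big)\in[0,B^{2T}].
\]
The expectations telescope to $\Eb[W^2+D]=V^T$. The pairs $Z=WY-(W-1)/2$ and $U=WY+\{(W-1)^2+D\}/4$ can therefore replace \eqref{eq-ZU}, with $b=1$, $v=(V^T-1)/4$ and $M=2B^T$. Theorem~\ref{thm-exact} then holds for PIs for the return in every Markov decision process.

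\section{Analytical Examples}\label{sec4}

{\bf (1) Gaussian policies.} The simulation of \citet{wan2025} uses $\pi_b=\Normal(s/4,4)$, $\pi_e=\Normal(s/4,1)$ and $\epsilon=0.2$. Here $B=2$ and $V=4/\sqrt7$. By \eqref{eq-compare}, $0.241\le\sigma^2\le0.288$, against $0.32$ for RS. With $d$ independent action coordinates of this kind, $B=2^d$ and $V=(4/\sqrt7)^d$. RS then needs asymptotically at least $0.64(\sqrt7/2)^d$ times as many observations as EXOPP.

{\bf (2) A rarely tried action.} Suppose that $\pi_b$ chooses a certain action with probability $10^{-4}$. Let $\pi_e$ choose that action with probability $0.01$ and otherwise follow $\pi_b$. Then $B=100.99$ and $V<2$. At $\epsilon=0.2$ we get $\sigma^2\le0.41$, against more than $16.1$ for RS. The asymptotic saving is a factor of at least $39$.

{\bf (3) Known covariate shift.} Take a single context, and read the action as a covariate with source distribution $\pi_b$ and target distribution $\pi_e$. The bounds of \citet{pournaderi2026a} for the weighted quantile involve
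\[
\Lambda(\epsilon)=\sup\{\Eb[W^2f]:0\le f\le1,\ \Eb[Wf]\le\epsilon\},
\]
and that paper leaves open whether other procedures can avoid this term. Proposition~\ref{pro-dual} gives $\Lambda(\epsilon)/4\le\sigma^2\le\Lambda(\epsilon)$. For the upper bound, use $\mu(1-\mu)\le\mu$. For the lower bound, enlarge $f$ until $\Eb[Wf]=2\epsilon$ and take $\mu=f/2$. By Theorem~\ref{thm-asym}, no PAC threshold rule avoids the term asymptotically, and $\sigma^2$ is the sharp constant.

\section{Related Work}\label{sec5}

{\bf Off-policy prediction.} Weighted conformal prediction \citep{tibshirani2019} gives marginal coverage under covariate shift. It was adapted to policy shift by \citet{taufiq2022} and \citet{zhang2023}. The closest work to ours is \citet{wan2025}, whose setting and candidate intervals we use. PAC calibration by RS is due to \citet{park2022}. To our knowledge, RS was the only general way to obtain a pivotal coverage under a shift. Without a shift, pivotal tolerance limits go back to \citet{wilks1941} and \citet{robbins1944}.

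{\bf Training-conditional coverage with weights.} \citet{qiu2023} obtain asymptotic PAC guarantees from efficient influence functions. \citet{almeida2025} obtain finite-sample guarantees from tests for a weighted mean. \citet{pournaderi2026a} proves explicit two-sided Bernstein-type bounds for the weighted quantile, and a two-point lower bound of order $\sqrt{V\epsilon(1-\epsilon)/n}$. See also \citet{isaev2026} on minimax rates and \citet{pournaderi2026b} on limit theory. It was thus already known that second moments can replace $B$ in the leading term of a coverage \emph{inequality}. We obtain this for an \emph{identity}, together with the optimal constant and the optimal finite-sample dependence on $B$.

{\bf Sources of the techniques.} Noise with a compactly supported characteristic function is familiar from the smoothing inequality, and distinct characteristic functions can agree on an interval \citep[Chapters XV and XVI]{feller1971}. Quantization theory also uses band limitation to remove discretization effects exactly \citep{widrow1996}. The step we have not seen before is the construction of probability measures whose transforms are exactly quadratic in $z$ on a band. \citet{schlag2008} builds exact tests by randomly rounding bounded variables to two values, which costs variance in the same way as RS. Raising small weights to a floor appears in rejection control \citep{liu1998}. The median device and the local testing argument in our proofs are standard.

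\section{Conclusion}\label{sec6}

Off-policy PIs can have an exactly known coverage distribution without the data loss of rejection sampling. Relative to the best worst-case PAC rule, exactness costs nothing to first order. In finite samples, the largest weight enters the sample complexity only through the term $(B/\Delta)\log(1/\delta)$, which no pivotal rule can avoid.

The results have three limits. The behavior policy must be known. A pivotal rule has the worst-case variance in every environment, so a variance-adaptive PAC rule can over-cover less in an easy environment, at the price of an unknown coverage distribution. Finally, we have not optimized the constant $C_0$ and report no simulations. Finding kernels that perform well at moderate sample sizes is the next practical step.

\newpage
\appendix
\section{Proofs of the Main Results}

\subsection{Proof of Theorem \ref{thm-inv}}
\begin{proof}
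Replacing $(z,u,M,\omega)$ by $(z/h,u/h^2,M/h,h\omega)$, we may assume $h=1$. Then $M\le1/C_0$, so that
\begin{equation}\label{eq-small}
M\le\tfrac12,\qquad2a_0M\le1,\qquad2M(1+a_1)\le1 .
\end{equation}

(a) For $|z|\le M$, let $p=2a_0Mz^2\in[0,1]$ and
\[
d_z(y)=\Big\{k(y)-zk'(y)+\frac{z^2}2k''(y)-k(y-z)\Big\}+p\,\{k(y-z)-k(y)\}.
\]
By Taylor's theorem, the definition of $a_0$ and \eqref{eq-small},
\[
|d_z(y)|\le a_0|z|^3\rho(y)+p\,a_0|z|\rho(y)\le\frac p2\rho(y)+\frac p2\rho(y).
\]
Let $\nu_z$ be the measure with an atom of mass $1-p$ at $z$ and with density $p\rho+d_z$ elsewhere. This density lies between $0$ and $2p\rho$. So $\nu_z$ is nonnegative and has a finite second moment.

For $|\omega|\le1$, the transforms of $k$, $-k'$, $k''$ and $k(\cdot-z)$ are $1$, $\irm\omega$, $-\omega^2$ and $e^{\irm\omega z}$. Therefore, on this interval,
\begin{align*}
\hat\nu_z(\omega)&=(1-p)e^{\irm\omega z}+p\hat\rho(\omega)+\Big\{1+\irm\omega z-\frac{\omega^2z^2}2-e^{\irm\omega z}\Big\}+p\,\{e^{\irm\omega z}-1\}\\
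&=1+\irm\omega z-\frac{\omega^2z^2}2-p\,(1-\hat\rho(\omega))\ =\ 1+\irm\omega z-z^2\psi(\omega).
\end{align*}
Taking $\omega=0$ shows that $\nu_z$ is a probability measure.

For $(z,u)\in\Ks$, write $z$ as a convex combination of $\sqrt u$ and $-\sqrt u$. Let $\nu_{z,u}$ be the same combination of $\nu_{\sqrt u}$ and $\nu_{-\sqrt u}$. Then
\[
\hat\nu_{z,u}(\omega)=1+\irm\omega z-u\psi(\omega),\qquad|\omega|\le1 .
\]
Differentiating at zero shows that $\nu_{z,u}$ has mean $z$ and second moment $u\psi''(0)$. By \eqref{eq-psi}, this is at most $u(1+C_0M)$. Define
\[
\Gamma[(z_i,u_i)_{i\le n}]=K*\nu_{z_1,u_1}*\cdots*\nu_{z_n,u_n}.
\]
Its characteristic function equals \eqref{eq-chf} for $|\omega|\le1$, and both vanish for $|\omega|>1$. It has a density because $K$ does. Means and variances add under convolution, which proves (a).

(b) The density $K_1$ satisfies $|K_1'|\le2K_1$. It also satisfies $K_1(x+y)\le4(1+y^2)^2K_1(x)$, because $1+x^2\le2(1+(x+y)^2)(1+y^2)$. Both inequalities pass to $K=K_0*K_1$.

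The density $K*\nu_{z,u}$ and the integrable function
\[
K-zK'+u\big\{\tfrac12K''+2a_0M(K*\rho-K)\big\}
\]
have the same Fourier transform at every frequency, so they coincide. Let $F$ be the distribution function of $K$. Integrating, we find that the distribution function of $K*\nu_{z,u}$ is
\[
F-zK+uQ,\qquad\text{where}\quad Q=\tfrac12K'+2a_0M(F*\rho-F).
\]
The second inequality for $K$ gives $|F(x-y)-F(x)|\le4|y|(1+y^2)^2K(x)$, and hence $|F*\rho-F|\le a_1K$. Thus $|Q|\le(1+a_1)K$. Replacing $(z,u)$ by $(z',u')$ changes the distribution function by
\[
-(z'-z)K+(u'-u)Q\ \le\ (z'-z)\{-1+2M(1+a_1)\}K\ \le\ 0,
\]
by \eqref{eq-small}. Convolution with the other $n-1$ probability measures preserves this stochastic order.

(c) The set $\Ks$ is closed and convex, so it contains $(\alpha,\beta)$. Each factor in \eqref{eq-chf} is bounded and affine in its pair. Taking conditional expectations for $i=n,n-1,\dots,1$ gives $\Eb e^{\irm\omega\Sigma}=\hat K(\omega)(1+\irm\omega\alpha-\beta\psi(\omega))^n$.
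\end{proof}

\subsection{Proof of Theorem \ref{thm-exact}}
\begin{proof}
By definition, $W-2c\le b$. Hence, for $Y\in\{0,1\}$,
\begin{equation}\label{eq-major}
(WY-c)^2=WY(W-2c)+c^2\le bWY+c^2 .
\end{equation}
Since $v\ge v_{S_i}$, we get $Z_i(t)^2\le U_i(t)$. Almost surely $|c_i|\le B/2$, and $v\le B^2/4$, so $U_i(t)\le4B^2$. Thus the pairs lie in $\Ks$. So do the pairs $(\ell,b\ell+v)$ for $\ell\in[0,1]$, because $1\le b\le B$. The critical value $x$ exists because $\Gamma$ is a continuous distribution.

The identities $\Eb_sc=0$ and $\Eb_sc^2=v_s$ give
\[
\Eb Z_i(t)=L(t),\qquad\Eb U_i(t)=bL(t)+v
\]
in every environment. By Theorem~\ref{thm-inv}(c), $\Eb H(t)=g(L(t))$.

When $Y_i$ changes from $0$ to $1$, the pair $(Z_i,U_i)$ changes by $(W_i,bW_i)$, and $b\le2M$. By Theorem~\ref{thm-inv}(b), $H$ is nondecreasing in $t$. For the same reason, $g$ is nonincreasing. The function $H$ is also right-continuous, because each $Y_i(t)$ is. Hence $\{\tilde\tau\le t\}=\{\eta\le H(t)\}$, and
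\[
\Pb(\tilde\tau\le t)=g(L(t)),\qquad t\in\Rb .
\]

For $\ell\in[0,1)$, let $t_\ell=\inf\{t\in\Rb:L(t)\le\ell\}\in(-\infty,\infty]$. Since $L$ is nonincreasing and right-continuous, $\{L(\tilde\tau)>\ell\}=\{\tilde\tau<t_\ell\}$. By the continuity of $g$,
\[
\Pb[L(\tilde\tau)>\ell]=\lim_{t\uparrow t_\ell}g(L(t))=g(L(t_\ell-)).
\]
Finally, $L(t_\ell-)\ge\ell$, with equality when $L$ is continuous.
\end{proof}

\subsection{Proof of Proposition \ref{pro-dual}}
\begin{proof}
For a given $\mu$, put
\[
J(s)=\Eb_s[W^2\mu(1-\mu)]+m(s)^2=\Eb_s[W^2\mu]-\Var_s(W\mu).
\]
If $\Eb[W\mu]=\epsilon$, then $\Vs(P_S,\mu)=\Eb J(S)-\epsilon^2$.

Take any $b\in[1,B]$, and let $Y$ be Bernoulli with mean $\mu(S,A)$ given $(S,A)$. By Jensen's inequality, $\Eb_sc=0$ and \eqref{eq-major},
\[
J(s)\le\Eb_s[W^2\mu(1-\mu)]+\Eb_s(W\mu-c)^2=\Eb[(WY-c)^2\mid S=s]\le b\,m(s)+v_s(b).
\]
Therefore
\begin{equation}\label{eq-weak}
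\Vs(P_S,\mu)\le\epsilon(b-\epsilon)+v(b)\qquad\text{whenever }\Eb[W\mu]=\epsilon .
\end{equation}

For the converse, let $\Psi(\ell)$, $\ell\in[0,1]$, be the supremum of $\Eb J(S)$ over finitely supported $P_S$ and all $\mu$ with $\Eb[W\mu]=\ell$. This function has three properties.

First, $\Psi$ is concave. Mixing two laws of $(S,A,Y)$ mixes the context distributions and averages the two functions $\mu(s,\cdot)$ at each context. At a fixed context, $m(s)$ is linear and $J(s)$ is concave in $\mu(s,\cdot)$.

Second, $\Psi(\ell)-\ell$ is symmetric about $1/2$. Indeed, replacing $\mu$ by $1-\mu$ sends $m$ to $1-m$ and leaves $J-m$ unchanged.

Third, $0\le\Psi(\ell)\le B\ell$, because $0\le J(s)\le\Eb_s[W^2\mu]\le B\,m(s)$.

Since $0<\epsilon\le1/2$, the first two properties give a supergradient $b\ge1$ of $\Psi$ at $\epsilon$. The third gives $b\epsilon\le\Psi(\epsilon)-\Psi(0)\le B\epsilon$, so $b\le B$. Fix a context $s$, let $\kappa=\kappa_s$ for this $b$, and take $\mu=\frac12(1-\kappa/W)_+$, with $\mu=0$ where $W=0$. With $\bar W=\max(W,\kappa)$,
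\[
W\mu=\frac{\bar W-\kappa}2,\qquad W^2\mu(1-\mu)=\frac{\bar W^2-\kappa^2}4,\qquad\Eb_s\bar W^2=4v_s(b)+b^2 .
\]
Hence $m(s)=(b-\kappa)/2$ and $J(s)=v_s(b)+b\,m(s)$. Taking $P_S$ to be the point mass at $s$ yields
\[
v_s(b)+b\,m(s)\le\Psi(m(s))\le\Psi(\epsilon)+b\,(m(s)-\epsilon).
\]
This holds for every $s$, so $\epsilon(b-\epsilon)+v(b)\le\Psi(\epsilon)-\epsilon^2$. Together with \eqref{eq-weak}, this proves the formula for $\sigma^2$ and shows that this $b$ attains the minimum.

It remains to prove \eqref{eq-compare}. The lower bound follows by taking $\mu\equiv\epsilon$ and point masses $P_S$. The first upper bound is the value of the objective in \eqref{eq-sigma} at $b=1$. For the second, Jensen's inequality gives $\Var m(S)\le\Eb[W^2(\mu-\epsilon)^2]$. Hence
\[
\Vs(P_S,\mu)\le(1-2\epsilon)\Eb[W^2\mu]+\epsilon^2\Eb W^2\le(1-2\epsilon)B\epsilon+\epsilon^2V .\qedhere
\]
\end{proof}

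\subsection{Environments for the Lower Bounds}\label{sec-env}

Let $P$ be a law of $(S,A,Y)$ under which $A\mid S\sim\pi_b(\cdot\mid S)$ and $Y\in\{0,1\}$. Suppose that $\ell(P):=\Eb_P[WY]\in(0,1)$. Define an environment by $R=\hat q_{\rm up}(S)+Y+\xi$, where $\xi$ is independent and uniform on $(0,1)$. The score is then $Y+\xi$. The function $L$ is continuous, is strictly decreasing on $[0,2]$, and satisfies $L(1)=\ell(P)$. For every calibration rule, therefore,
\begin{equation}\label{eq-test}
\Pb[L(\tilde\tau)>\ell(P)]=\Pb(\tilde\tau<1)=\int\varphi\,\drm P^{\otimes n}.
\end{equation}
Here $\varphi\in[0,1]$ is the conditional probability of $\{\tilde\tau<1\}$ given $(S_i,A_i,Y_i)_{i\le n}$. It does not depend on $P$.

Next, take $(P_S,\mu)$ with $\Eb[W\mu]=\epsilon$ and $\Vs=\Vs(P_S,\mu)>0$, and let $P_0$ be the corresponding law. By Proposition~\ref{pro-dual}, $\Vs$ can be taken arbitrarily close to $\sigma^2$. Define
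\[
f=W(Y-\mu)+m(S)-\epsilon .
\]
Then $|f|\le2B$, $\Eb_{P_0}f=0$ and $\Eb_{P_0}f^2=\Eb_{P_0}[fWY]=\Vs$. For $0<\theta<\epsilon$ with $\theta\le\Vs/(2B)$, let
\[
\drm P_\theta=(1-\theta f/\Vs)\,\drm P_0 .
\]
Since $\Eb_{P_0}[f\mid S,A]$ depends only on $S$, we still have $A\mid S\sim\pi_b(\cdot\mid S)$ under $P_\theta$. Moreover,
\begin{equation}\label{eq-tilt}
\ell(P_\theta)=\epsilon-\theta,\qquad\mathrm{KL}(P_\theta\,\|\,P_0)\le\Eb_{P_0}(\theta f/\Vs)^2=\theta^2/\Vs .
\end{equation}

\subsection{Proof of Theorem \ref{thm-asym}}
\begin{proof}
(a) Let $\ell_n\to\epsilon$ and $\Sigma_n\sim\Gamma[(\ell_n,b\ell_n+v)_{i\le n}]$. The characteristic function of $(\Sigma_n-n\ell_n)/\sqrt n$ is
\[
\hat K\Big(\frac{h\omega}{\sqrt n}\Big)\,e^{-\irm\omega\sqrt n\,\ell_n}\Big\{1+\frac{\irm\omega\ell_n}{\sqrt n}-(b\ell_n+v)\,\psi\Big(\frac\omega{\sqrt n}\Big)\Big\}^n .
\]
The first factor tends to one because $h=o(\sqrt n)$. By \eqref{eq-psi} and $h\to\infty$, we have $n\psi(\omega/\sqrt n)\to\omega^2/2$. The limit is therefore $\exp\{-(b\epsilon+v-\epsilon^2)\omega^2/2\}=\exp(-\sigma^2\omega^2/2)$.

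Taking $\ell_n=\epsilon$ and using $g(\epsilon)=\delta$ gives $x=n\epsilon-\zeta_\delta\sigma\sqrt n+o(\sqrt n)$. Taking $\ell_n=\epsilon-y/\sqrt n$ and using Theorem~\ref{thm-exact} then gives, for each real $y$,
\[
\Pb\big[\sqrt n\,(\epsilon-L(\tilde\tau))<y\big]=g(\epsilon-y/\sqrt n)\to\Phi(y/\sigma-\zeta_\delta).
\]

(b) Use the laws of Section~\ref{sec-env} with $\theta=y/\sqrt n$. By the PAC property and \eqref{eq-test}, $\varphi$ is a test of $P_0^{\otimes n}$ of level $\delta$. Since $f$ is bounded, a Taylor expansion gives
\[
\log\frac{\drm P_\theta^{\otimes n}}{\drm P_0^{\otimes n}}=-\frac y{\Vs\sqrt n}\sum_{i=1}^nf(S_i,A_i,Y_i)-\frac{y^2}{2\Vs}+o_\Pb(1)
\]
under either law. This converges in distribution to $\Normal(-y^2/(2\Vs),y^2/\Vs)$ under $P_0$, and to $\Normal(y^2/(2\Vs),y^2/\Vs)$ under $P_\theta$. The Neyman--Pearson lemma \citep[see][Chapter 15]{vdv1998} yields
\[
\limsup_{n\to\infty}\int\varphi\,\drm P_\theta^{\otimes n}\le\Phi(y/\sqrt{\Vs}-\zeta_\delta).
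\]
By \eqref{eq-test} and \eqref{eq-tilt}, the integral equals $\Pb[\sqrt n(\epsilon-L(\tilde\tau_n))<y]$ in the environment defined by $P_\theta$. Letting $\Vs$ tend to $\sigma^2$ completes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{pro-band}}
\begin{proof}
Fix $\ell\in(0,1)$ and $0<B'<B$. There is a context $s$ for which $E=\{a:w(s,a)\ge B'\}$ has probability $p_b=\pi_b(E\mid s)>0$. Then $p_e=\pi_e(E\mid s)\ge B'p_b$.

For small $|\theta|$, let $S=s$, and let $Y$ be Bernoulli with mean $\ell+\theta\ind\{A\in E\}$. The law of $(S,A,Y)$ has the form $P+\theta\lambda$, where $P$ is a probability measure and $\lambda$ is a signed measure of total variation norm $2p_b$. Under this law $\Eb[WY]=\ell+\theta p_e$. Because the rule is pivotal, \eqref{eq-test} gives
\[
1-G(\ell+\theta p_e)=\int\varphi\,\drm(P+\theta\lambda)^{\otimes n}.
\]
The right side is a polynomial in $\theta$ of degree at most $n$. So $G$ agrees with such a polynomial near each point of $(0,1)$, and hence with a single one on all of $(0,1)$.

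The coefficient of $\theta^j$ is at most $\binom nj(2p_b)^j$ in absolute value. Thus
\[
|G^{(j)}(\ell)|\le j!\binom nj\Big(\frac{2p_b}{p_e}\Big)^j\le\Big(\frac{2n}{B'}\Big)^j .
\]
Now let $B'\uparrow B$. If $B=\infty$, then $G$ is constant on $(0,1)$, which is the last assertion.
\end{proof}

\subsection{Proof of Theorem \ref{thm-sc}}
\begin{proof}
\emph{Upper bound.} Run EXOPP with $h=2C_0B$ and any error level $\delta_0\in[1/4,1)$ on
\[
n_0=\big\lceil128\sigma^2/\Delta^2+41C_0B/\Delta\big\rceil
\]
observations. For $0\le\ell\le\epsilon$ we have $b\ell+v\le\sigma^2+\epsilon^2\le2\sigma^2$, since $\sigma^2\ge\epsilon(1-\epsilon)\ge\epsilon^2$. By Theorem~\ref{thm-inv}(a), the distribution $\Gamma[(\ell,b\ell+v)_{i\le n_0}]$ has mean $n_0\ell$ and variance at most
\[
d^2:=4n_0\sigma^2+52C_0^2B^2 .
\]
The choice of $n_0$ ensures that $n_0\Delta\ge4d$. Since $g(\epsilon)\ge1/4$, Chebyshev's inequality at $\ell=\epsilon$ gives
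\[
x\ge n_0\epsilon-2d\ge n_0(\epsilon-\Delta)+2d .
\]
Chebyshev's inequality at $\ell=\epsilon-\Delta$ then gives $g(\epsilon-\Delta)\ge3/4$.

Let $N$ be the least odd integer with $N\ge8\log(1/\delta)$, and let $\beta(p)=\Pb[\Bin(N,p)>N/2]$. By Hoeffding's inequality, $\beta(1/4)\le e^{-N/8}\le\delta$. Since $\beta(1/2)=1/2$, we may choose $\delta_0\in[1/4,1/2)$ with $\beta(\delta_0)=\delta$. Apply the rule above independently to $N$ disjoint subsamples, and let $\tilde\tau$ be the median threshold. Because $L$ is monotone, $L(\tilde\tau)$ is the median of the $N$ miscoverages. By Theorem~\ref{thm-exact}, in every continuous environment,
\[
\Pb[L(\tilde\tau)>\ell]=\beta(g(\ell)),\qquad0\le\ell<1 .
\]
So the median rule is pivotal, $\Pb[L(\tilde\tau)>\epsilon]=\delta$, and
\[
\Pb[L(\tilde\tau)\le\epsilon-\Delta]\le1-\beta(3/4)=\beta(1/4)\le\delta .
\]
It uses $Nn_0$ observations, which is of the stated order.

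\emph{Lower bound, the term $B/\Delta$.} Suppose that a pivotal rule satisfies \eqref{eq-two}, and put $\bar G=1-G$. Then $0\le\bar G\le\delta$ on $[\epsilon,\epsilon+\Delta]\subset(0,1)$, while $\bar G(\epsilon-\Delta)\ge3/4$. Let $j\ge0$ be the largest integer with $\delta(4e)^j\le1/4$. Interpolate $\bar G$ at $j+1$ equally spaced points from $\epsilon$ to $\epsilon+\Delta$, or at the single point $\epsilon$ if $j=0$.

Every node is within $2\Delta$ of $\epsilon-\Delta$. For $j\ge1$, the absolute values of the Lagrange basis polynomials at $\epsilon-\Delta$ therefore sum to at most
\[
\sum_{i=0}^j\frac{(2\Delta)^j}{(\Delta/j)^j\,i!\,(j-i)!}=\frac{(4j)^j}{j!}\le(4e)^j .
\]
For $j=0$ the sum is $1$. The Lagrange remainder formula and Proposition~\ref{pro-band} give
\[
\frac34\le\bar G(\epsilon-\Delta)\le\delta(4e)^j+\frac{(4n\Delta/B)^{j+1}}{(j+1)!}\le\frac14+\Big(\frac{4en\Delta}{B(j+1)}\Big)^{j+1}.
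\]
Hence $n\ge B(j+1)/(8e\Delta)$. By the choice of $j$, we have $j+1\ge\max\{1,\log(1/(4\delta))/\log(4e)\}$, which is at least $\frac14\log(1/\delta)$. Thus
\begin{equation}\label{eq-lb1}
n\ge\frac1{32e}\,\frac B\Delta\log\frac1\delta .
\end{equation}

\emph{Lower bound, the term $\sigma^2/\Delta^2$.} If $\sigma^2<4B\Delta$, then $\sigma^2/\Delta^2<4B/\Delta$, and \eqref{eq-lb1} suffices. Otherwise choose $\Vs\ge\sigma^2/2$ in Section~\ref{sec-env}. Then $\Delta\le\Vs/(2B)$, so $P_\Delta$ is defined. By \eqref{eq-two} and \eqref{eq-test},
\[
\int\varphi\,\drm P_0^{\otimes n}\le\delta,\qquad\int\varphi\,\drm P_\Delta^{\otimes n}\ge1-\delta .
\]
The data processing inequality and \eqref{eq-tilt} give
\[
\frac{2n\Delta^2}{\sigma^2}\ge n\,\mathrm{KL}(P_\Delta\,\|\,P_0)\ge(1-2\delta)\log\frac{1-\delta}\delta\ge\frac14\log\frac1\delta .
\]
Combining this with \eqref{eq-lb1} completes the proof.
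\end{proof}

\end{document}
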